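# A Short Proof of the Berry-Esseen Bound for Nonlinear Statistics with Bounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the Berry-Esseen bound of Dung, Thao and Hieu for functions of independent random variables with bounded differences. Stein's equation is used at a point where the difference of the two distribution functions is largest. This removes the smoothing and the recursive inequality from the argument, and it lowers the two constants from 2 and 5 to 1.

**Keywords** Berry-Esseen bound, Stein's method, bounded differences.

**AMS 2010 subject classifications** 60F05, 60E15.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random elements of a measurable space $\mathcal X$, with possibly different laws, and let $f:\mathcal X^n\to\mathbb R$ be measurable. We are interested in the normal approximation of the statistic

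$$W=f(X),\qquad X=(X_1,\dots,X_n).$$

Throughout, $EW=0$ and $0<\sigma^2:=\mathrm{Var}(W)<\infty$. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function and $\phi$ for its density. The error is measured by the Kolmogorov distance

$$d_K(\sigma^{-1}W,Z):=\sup_{x\in\mathbb R}|P(\sigma^{-1}W\le x)-\Phi(x)|.$$

Take an independent copy $X'$ of $X$. For $A\subseteq[n]:=\{1,\dots,n\}$, the vector $X^A$ is obtained from $X$ by putting $X_i'$ in place of $X_i$ for every $i\in A$. We set

$$W^j:=f(X^{\{j\}}),\qquad \Delta_jf(X^A):=f(X^A)-f(X^{A\cup\{j\}})\quad (j\notin A).$$

In particular, $\Delta_jf(X)=W-W^j$.

**Definition 1.1.** The statistic $W$ has *bounded differences*, with constants $c_1,\dots,c_n\ge0$, if

$$|W-W^j|\le c_j\quad\text{almost surely},\qquad 1\le j\le n. \tag{1}$$

Chatterjee [1] introduced the random variable

$$T:=\frac12\sum_{A\subsetneq[n]}\kappa_A\sum_{j\notin A}\Delta_jf(X)\,\Delta_jf(X^A),\qquad \kappa_A:=\frac1{\binom n{|A|}(n-|A|)}, \tag{2}$$

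and bounded the Wasserstein distance in terms of $\mathrm{Var}(E[T|W])$ and the third absolute moments of the differences. Lachièze-Rey and Peccati [7] treated the Kolmogorov distance, at the cost of a second variance term. Dung, Thao and Hieu [4, Theorem 2.1] showed that this second term is unnecessary under (1):

$$d_K(\sigma^{-1}W,Z)\le\frac2{\sigma^2}\sqrt{\mathrm{Var}(E[T|W])}+\frac5{\sigma^3}\sum_{j=1}^nc_j^3. \tag{3}$$

An earlier bound of the same shape, for bounded Stein couplings, is due to Chen and Röllin [3, Corollary 2.6].

The difficulty in (3) is to control the probability that $W$ falls in a short interval. Both [3] and [4] use the recursive approach, for which see also [8]. In [4], the indicator of a half-line is smoothed over a width $\alpha$, and a finer estimate for the smoothed Stein equation is imported. Interval probabilities are then bounded by means of the unknown distance $d_K$. Undoing the smoothing gives an inequality with $d_K$ on both sides, which is solved by choosing $\alpha$.

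The purpose of this note is to replace all of these steps by one observation. If $F$ is a distribution function and $F-\Phi$ is maximal at $z$, then

$$F(z+c)-F(z)\le\Phi(z+c)-\Phi(z)\le\frac c{\sqrt{2\pi}},\qquad c\ge0. \tag{4}$$

This controls only intervals that start at $z$, but no others are needed. Indeed, $z$ is the only point at which we have to bound $F-\Phi$, and the pair $(W,W^j)$ crosses $z$ in either direction with the same probability. Looking at an extremal point of $F-\Phi$ is an old idea, familiar from the proof of the smoothing inequality of Berry and Esseen [5, Section XVI.3]. We have not seen (4) used in this way in Stein's method.

Section 2 proves (3) with both constants equal to 1 and ends with an example.

## 2. The main results

We need two elementary lemmas. Both are known, and we prove them so that the argument relies on no outside result. The first is a form of Chatterjee's covariance identity [1, Lemma 2.3], with his telescoping proof. Put

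$$D_j:=\sum_{A\subseteq[n]\setminus\{j\}}\kappa_A\,\Delta_jf(X^A),\qquad\text{so that}\qquad T=\frac12\sum_{j=1}^nD_j(W-W^j).$$

**Lemma 2.1**
Under (1), each pair $(W,W^j)$ is exchangeable, $|D_j|\le c_j$ almost surely, and for every Lipschitz function $g$,

$$E[Wg(W)]=\frac12\sum_{j=1}^nE\big[D_j\big(g(W)-g(W^j)\big)\big]. \tag{5}$$

In particular, $ET=\sigma^2$.

*Proof*
Pass from $X$ to $X'$ by replacing one coordinate at a time. Among the $n!$ possible orders, the proportion in which $A$ is exactly the set replaced before $j$ is $|A|!\,(n-|A|-1)!/n!=\kappa_A$. Thus $D_j$ is the decrease of $f$ when coordinate $j$ is replaced, averaged over all orders, and so $\sum_jD_j=f(X)-f(X')$. Also $|D_j|\le c_j$, because each $\Delta_jf(X^A)$ has the law of $W-W^j$. Since $f(X')$ is centered and independent of $W$,

$$E[Wg(W)]=\sum_{j=1}^nE[D_jg(W)].$$

Swapping $X_j$ and $X_j'$ preserves the law of $(X,X')$, interchanges $W$ and $W^j$, and changes the sign of $D_j$. Hence $(W,W^j)$ is exchangeable and $E[D_jg(W)]=-E[D_jg(W^j)]$, which gives (5). The choice $g(w)=w$ gives $ET=\sigma^2$. □

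The second lemma concerns the classical solution of Stein's equation for a half-line. With a smaller constant, it can be found in [2, Lemma 2.3] and [7, Proposition 3.1]. The cruder bound $\sqrt{\pi/2}$ from Mills' ratio, used also in [6, Lemma 5], is enough here.

**Lemma 2.2**
Fix $z\in\mathbb R$ and let $h=\mathbf 1_{(-\infty,z]}$. There is a Lipschitz function $g$, continuously differentiable away from $z$, such that

$$g'(w)-wg(w)=h(w)-\Phi(z), \tag{6}$$

where $g'(z)$ is defined by this equation. Moreover, $|g'|\le1$ and, for all $v,w\in\mathbb R$,

$$|g(v)-g(w)-(v-w)g'(w)|\le\tfrac12\big(\sqrt{\pi/2}+|w|\big)(v-w)^2+|v-w|\,|h(v)-h(w)|. \tag{7}$$

*Proof*
The continuous function $g(w):=\Phi(\min(w,z))\,[1-\Phi(\max(w,z))]/\phi(w)$ satisfies (6), by differentiation on each side of $z$. For $x\ge0$, with $1/0=\infty$,

$$m(x):=\frac{1-\Phi(x)}{\phi(x)}=\int_0^\infty e^{-xs-s^2/2}\,ds\le\min\big(\sqrt{\pi/2},\,1/x\big).$$

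By definition, $g(w)\le\Phi(z)m(w)$ for $w\ge0$ and $g(w)\le(1-\Phi(z))m(-w)$ for $w\le0$. Therefore $0\le g\le\sqrt{\pi/2}$ and $\Phi(z)-1\le wg(w)\le\Phi(z)$. Now (6) gives $|g'|\le1$, so $g$ is 1-Lipschitz. For $t$ between $w$ and $v$, (6) and the monotonicity of $h$ yield

$$\begin{aligned}|g'(t)-g'(w)|&\le|t-w|\,g(t)+|w|\,|g(t)-g(w)|+|h(t)-h(w)|\\&\le\big(\sqrt{\pi/2}+|w|\big)|t-w|+|h(v)-h(w)|.\end{aligned}$$

Integrating in $t$ proves (7). □

We can now prove the bound.

**Theorem 2.1**
Suppose that $W=f(X)$ has bounded differences with constants $c_1,\dots,c_n$, that $EW=0$, and that $0<\sigma^2=\mathrm{Var}(W)<\infty$. Then, with $T$ as in (2),

$$d_K(\sigma^{-1}W,Z)\le\frac1{\sigma^2}\sqrt{\mathrm{Var}(E[T|W])}+\frac1{\sigma^3}\sum_{j=1}^nc_j^3. \tag{8}$$

In particular, (3) holds.

*Proof*
By scaling we may take $\sigma=1$. Let $F$ be the distribution function of $W$. It suffices to bound $\delta:=\sup_x(F(x)-\Phi(x))$. Indeed,

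$$\Phi(x)-F(x)\le P(-W\le-x)-\Phi(-x),$$

and the right side of (8) does not change when $f$ is replaced by $-f$.

We may suppose that $\delta>0$. The function $F-\Phi$ is upper semicontinuous and tends to $0$ at $\pm\infty$, so it takes the value $\delta$ at some point $z$. Let $h$ and $g$ be as in Lemma 2.2 for this $z$. Using exchangeability, (1) and (4), in that order, we get

$$E|h(W^j)-h(W)|=2P(W^j\le z<W)\le2P(z<W\le z+c_j)\le\sqrt{2/\pi}\;c_j. \tag{9}$$

Put $R_j:=g(W^j)-g(W)-(W^j-W)g'(W)$. By (7), (9) and $E|W|\le1$,

$$E|R_j|\le\Big(\tfrac12\sqrt{\pi/2}+\tfrac12+\sqrt{2/\pi}\Big)c_j^2\le2c_j^2.$$

Finally, (6) and (5), together with $|g'|\le1$ and $|D_j|\le c_j$, give

$$\begin{aligned}\delta=E[g'(W)-Wg(W)]&=E[g'(W)(1-T)]+\frac12\sum_{j=1}^nE[D_jR_j]\\&\le E\big|1-E[T|W]\big|+\sum_{j=1}^nc_j^3.\end{aligned}$$

Since $ET=1$, the Cauchy-Schwarz inequality bounds the first term by $\sqrt{\mathrm{Var}(E[T|W])}$. □

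The bounds (3) and (8) involve the same quantities, so (8) can be substituted for (3) in every application in [4]. The following example shows that the last term of (8) cannot be omitted.

**Example 2.1** (Sums of random signs). Let $W=X_1+\dots+X_n$, where the $X_j$ are independent and uniform on $\{-1,1\}$. Then $\sigma^2=n$, $c_j=2$ and $T=\sum_j(1-X_jX_j')$. Hence $E[T|W]=n$, the variance term vanishes, and Theorem 2.1 gives

$$d_K(n^{-1/2}W,Z)\le\frac8{\sqrt n}.$$

This order is correct: for even $n$, the distance is at least $\frac12P(W=0)\sim(2\pi n)^{-1/2}$.
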